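# An Almost Additive Law for Stochastic Bilinear Games: Krylov Complexity plus Statistical Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact matrix–vector products, Krylov methods profit from outliers, gaps and decay in the singular values of a bilinear game. Their iteration count $D$ can then be far below the condition number $\kappa=L/\mu$. We show that this advantage survives sampling noise. Suppose that the coupling matrix is square and nonsingular, its samples have variance $\sigma_B^2$, and each singular value lies in an interval of relative width at least a fixed $\delta>0$. Let $D$ be the worst-case count over these intervals. We give a streaming algorithm that needs only $\mu,L,\sigma_B,\delta$, and not the intervals. It spends $\kappa^{o(1)}(D+\sigma_B^2/\mu^2)$ samples in expectation per halving of the initial error, and its statistical error has a leading constant arbitrarily close to the Polyak–Ruppert one. For deterministic methods, we prove a lower bound that matches up to the $\kappa^{o(1)}$ factor and a logarithm of the accuracy. We also show that the law fails for intervals of zero width.

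## 1 Introduction

We consider the stochastic bilinear game

$$\min_{x}\max_{y}\; x^\top \mathbb E[B_\xi]\,y+x^\top\mathbb E[g^x_\xi]+\mathbb E[g^y_\xi]^\top y, \tag{1}$$

in which both the coupling matrix and the intercepts are sampled. Let the singular values of $B=\mathbb E B_\xi$ lie in $[\mu,L]$. Put $\kappa=L/\mu$ and $N=\sigma_B^2/\mu^2$, where $\sigma_B^2$ is the variance of $B_\xi$. Roughly $N$ samples are needed before the weakest direction of $B$ stands out from the noise.

Li et al. [2022] asked whether stochastic estimates suffice for the optimal full-batch rate of Azizian et al. [2020]. They proved that stochastic extragradient (SEG) with restarted averaging attains it when the matrix noise is small. In general their restart period is at least of order $\kappa(1+N)$.

The full-batch optimum, however, equals $\kappa$ only for spectra that fill $[\mu,L]$. In general it is the degree $D$ of a best residual polynomial, and conjugate gradients (CG) on the normal equations attains it without knowing the spectrum. The question of Li et al. therefore has a stronger form: *can the full-batch rate be kept under sampling noise, whatever the shape of the spectrum?*

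The two standard approaches do not answer it. Extragradient-type bounds contain $\kappa$ even when $D$ is much smaller. Running CG with every product averaged to accuracy $\mu$ costs at least $DN$ samples. We show that the answer is essentially $D+N$.

**Main contributions.** The upper bounds assume that each singular value is confined to an interval of relative width at least $\delta$. They carry an overhead $\omega=(\delta^{-1}\log\kappa)^{O(\log\log\kappa)}$, which is $\kappa^{o(1)}$ for fixed $\delta$.

(i) We construct a linear solver that uses $\omega D$ inexact products, whose tolerances $\eta_1,\eta_2,\dots$ satisfy $\sum_i\eta_i^{-2}=O_\delta(\mu^{-2})$ [Theorem 3.1]. The whole run thus needs only as much precision as a bounded number of products of accuracy $\mu$. The errors may be adversarial.

(ii) For game (1), we obtain root mean square error $2^{-T}\|z_0-z^*\|+(1+\alpha)\sigma_*/\sqrt K$ from an expected $K+\omega\alpha^{-6}T(D+N)$ samples [Theorem 3.2]. Here $\sigma_*^2$ is the Polyak–Ruppert variance. Only second moments are assumed, and the bound has no explicit dependence on the dimension. An analogue holds for positive definite systems [Corollary 3.3].

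(iii) We prove almost matching lower bounds for deterministic methods, for every family of intervals whose union contains $\mu$ [Theorem 3.4]. With intervals of zero width, the stochastic complexity can be nearly $D^2$ even when $N=1$ [Theorem 3.5].

### 1.1 Related Work

**Stochastic bilinear games.** Same-sample SEG was studied by Mishchenko et al. [2020] and Li et al. [2022]. Additive deterministic and statistical terms appear in Du et al. [2022] for bilinear games with bounded noise. They also appear, up to logarithms, in Chen and Luo [2024] and Lee and Kim [2026] for monotone problems. None of these bounds uses the interior of the spectrum. Our outer loop, with its growing batches, follows Frostig et al. [2015].

**Beyond the condition number.** Azizian et al. [2020] describe optimal deterministic rates through the shape of the spectrum. The closest stochastic result we know is by Kelner et al. [2022]. For least squares in dimension $d$ with spectral bands of condition numbers $\kappa_i$, their recursive low-memory method uses $d\prod_i\tilde O(\kappa_i^2)$ samples. In that bound the statistical and spectral factors multiply.

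**Inexact and recycled Krylov methods.** Greenbaum [1989] showed that finite-precision CG behaves like exact CG on a slightly widened spectrum, which motivates our intervals. Relaxation strategies lower the accuracy of the products as the residual falls [Simoncini and Szyld, 2003; van den Eshof and Sleijpen, 2004]. Nested solvers put low-accuracy iterations inside accurate ones [Cundy et al., 2005]. We also borrow deflated CG [Saad et al., 2000], the reuse of whole Krylov spaces [Gosselet et al., 2013], and the update of Broyden [1965]. Lemma A.3 is a finite analogue of the constrained equilibrium problem of Beckermann and Kuijlaars [2001]. We know of no earlier guarantee of the form (i).

**Lower bounds.** Our noiseless lower bound is the resisting-oracle argument of Nemirovsky [1992]. For spectral sets in large dimension, lower bounds against randomized methods are given by Dereziński et al. [2026] and Chen et al. [2026].

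**Organization.** §2 states the assumptions, §3 the algorithm and theorems, and §4 some examples. §5 concludes. Complete proofs are in Appendices A–C.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_*$ is the nuclear norm. The letters $c,C$ denote positive absolute constants. We write $\omega=(\delta^{-1}\log\kappa)^{C\log\log\kappa}$. All three may change between occurrences.

## 2 Setup for Main Results

Let $B_\xi\in\mathbb R^{d\times d}$ and $z=(x,y)$. The sampled field is

$$F_\xi(z)=S_\xi z+(g^x_\xi,-g^y_\xi),\qquad S_\xi=\begin{pmatrix}0&B_\xi\\-B_\xi^\top&0\end{pmatrix}.$$

Put $S=\mathbb E S_\xi$, and let $z^*$ be the zero of $\mathbb EF_\xi$. Samples are i.i.d. Our algorithm evaluates each sample at no more than two points, as same-sample SEG does, and then discards it. In particular it can form $S_\xi v=F_\xi(v)-F_\xi(0)$.

**Assumption 2.1 (Noise).** For all $v$, $\mathbb E\|(S_\xi-S)v\|^2\le\sigma_B^2\|v\|^2$. Also $\sigma_*^2:=\mathbb E\|S^{-1}F_\xi(z^*)\|^2<\infty$.

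The first condition is the two-sided variance bound of Li et al. [2022]. We do not need their fourth-moment or independence assumptions. In their notation, $\sigma_*^2\le\sigma_g^2/\mu^2$.

**Assumption 2.2 (Spectral profile).** Let $\kappa=L/\mu\ge16$ and $\delta\in(0,1]$. There are closed intervals $I_1,\dots,I_d\subset[\mu,L]$ with $\max I_k\ge(1+\delta)\min I_k$ such that the singular values of $B$, in some order, satisfy $s_k\in I_k$.

The intervals may overlap or coincide, so a profile records multiplicities as well as locations.

**Definition 2.3 (Krylov complexity).** $D$ is the least integer with the following property. For every choice of $s_k\in I_k$, some real polynomial $q$ of degree at most $D$ has $q(0)=1$ and $\max_k|q(s_k^2)|\le1/2$.

Thus $D$ is the worst-case number of exact iterations that CG on the normal equations needs to halve the residual. We have $1\le D\le\min\{d,C\kappa\}$. Every $B$ with singular values in $[\mu,L]$ satisfies Assumption 2.2 with $I_k=[s_k/(1+\delta),(1+\delta)s_k]\cap[\mu,L]$.

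## 3 Nested Krylov Solvers with Averaging and Restarting

An *$\eta$-product* of $v$ is any vector $w$ with $\|w-Sv\|\le\eta\|v\|$. The algorithm works with the shifts

$$\lambda_0=\mu/8,\qquad \lambda_{j+1}=r_j\lambda_j,\qquad r_j=(C_0/\delta)^{1.01^j},$$

where $C_0$ is a large absolute constant. Let $J$ be the first index with $\lambda_J\ge2L$, so that $J\le C\log\log\kappa$.

**Algorithm 1.** $\mathrm{Solve}_j(b)$, an approximate solver for $(S+\lambda_j)x=b$.

1. If $j=J$, return $b/\lambda_J$.
2. Apply $(S+\lambda_{j+1})^{-1}$, whenever it is needed, by $\lceil C\log r_j\rceil$ steps of iterative refinement (Lemma A.1). Each step makes one call to $\mathrm{Solve}_{j+1}$ and one product of tolerance $\eta_j=r_j^{-24}\lambda_{j+1}/96$.
3. Let $U=(S+\lambda_j)(S+\lambda_{j+1})^{-1}$ and $X=UU^\top$. Solve $Xw\approx b$ by CG, deflating the Lanczos vectors kept from all earlier calls at level $j$ (Lemma A.2).
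4. Return the computed value of $(S+\lambda_{j+1})^{-1}U^\top w$.

Levels with large shifts make many products but tolerate large errors. Levels with small shifts need accurate products but make few of them. The difficulty is that iteration counts multiply across levels, and their product could far exceed $D$. Deflation prevents this, because a level does not pay for the same outliers on every call.

**Theorem 3.1 (Precision budget).** *Let Assumption 2.2 hold. Given $\mu,L,\delta$ and $b$, the call $\mathrm{Solve}_0(b)$ returns $x$ with $\|Sx-b\|\le\frac34\|b\|$, for any errors within the requested tolerances. It makes at most $\omega D$ products. Summed over all these products,*

$$\sum\eta^{-2}\le C\delta^{-50}\mu^{-2}. \tag{2}$$

By robust averaging, an $\eta$-product costs about $1+\sigma_B^2/\eta^2$ samples. Summing this over the run gives $D+N$, up to the overhead.

Our stochastic method restarts the solver $T$ times:

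$$z_k=z_{k-1}-\mathcal N(\bar F_k),\qquad k=1,\dots,T. \tag{3}$$

Here $\bar F_k$ is a minibatch average of $F_\xi(z_{k-1})$. The routine $\mathcal N$ applies $S^{-1}$ to constant relative accuracy using Algorithm 1. Both are specified in Appendix B.

**Theorem 3.2 (Additive law).** *Let Assumptions 2.1 and 2.2 hold. Fix $\alpha\in(0,1]$ and integers $K,T\ge1$. Given $\mu,L,\sigma_B,\delta$, method (3) satisfies*

$$\big(\mathbb E\|z_T-z^*\|^2\big)^{1/2}\le 2^{-T}\|z_0-z^*\|+(1+\alpha)\frac{\sigma_*}{\sqrt K}.$$

*Its expected number of samples is at most*

$$K+\omega\,\alpha^{-6}\,T\Big(D+\frac{\sigma_B^2}{\mu^2}\Big).$$

*If $D$ is also given, this sample bound holds surely.*

The quantity $\sigma_*^2/K$ is the asymptotic risk in the theory of Polyak and Juditsky [1992]. Interpolation is the case $\sigma_*=0$. Since the equilibrium solves $By=-\mathbb Eg^x_\xi$, the theorem also covers any nonsingular linear system with sampled two-sided products. For quadratic minimization the benchmark improves to that of ordinary CG.

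**Corollary 3.3 (Positive definite systems).** *Let $F_\xi(z)=S_\xi z+F_\xi(0)$ satisfy Assumption 2.1. Suppose that $S$ is symmetric positive definite, with eigenvalues $s_k\in I_k$ as in Assumption 2.2. Then Theorems 3.1 and 3.2 hold with $D$ defined through $q(s_k)$ in place of $q(s_k^2)$.*

For the lower bounds, a method may make $K$ adaptive evaluations of new or previously drawn sampled fields. It is *deterministic* if the samples are its only source of randomness, as is true of (3).

**Theorem 3.4 (Lower bound).** *Fix a profile with $\mu\in\bigcup_kI_k$, and let $\varepsilon\le R/4$. Suppose a deterministic method has root mean square error at most $\varepsilon$ on all games with this profile, noise levels at most $\sigma_B,\sigma_*$, and $\|z^*\|\le R$. Then*

$$K\ge c\Big(D+\frac{\sigma_B^2}{\mu^2}\log\frac R\varepsilon+\frac{\sigma_*^2}{\varepsilon^2}\Big).$$

Theorem 3.2 matches this bound up to the factor $\omega$ and a factor $\log(R/\varepsilon)$ on $D$. So for fixed $\delta$ and $\varepsilon\ge R/\mathrm{poly}(\kappa)$, the complexity of deterministic methods on each such profile is determined up to $\kappa^{o(1)}$.

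**Theorem 3.5 (Some width is necessary).** *For every large even $k$ there is a set $E\subset[1,k^2]$, consisting of $[1,k]$ and $k/2$ isolated points, with two properties.*

- *Exact CG has $D\le Ck$ on all matrices with singular values in $E$.*
- *With $\sigma_B=\mu=1$ and $\sigma_*=0$, any deterministic method with root mean square error at most $R/4$ on all such games with $\|z^*\|\le R$, in all dimensions, needs $K\ge ck^2/\log k$.*

## 4 Examples

The table lists upper bounds on $D$. Each follows by placing roots at the outliers and using Chebyshev polynomials on the bands.

| Profile | Bound on $D$, up to constants |
|---|---|
| all intervals equal to $[\mu,L]$ | $\kappa$ |
| all but $m$ intervals inside $[\mu,L']$ | $m+L'/\mu$ |
| two bands, $[\mu,2\mu]\cup[L/\rho,L]$ | $\rho\log\kappa$ |
| $s_k\asymp\max\{Lk^{-\beta},\mu\}$ | $\kappa^{1/(1+\beta)}$ |

Take $\beta=1$ and $N=\sqrt\kappa$ in the last row. The restart period of Li et al. [2022] is then at least of order $\kappa^{3/2}$. The bounds $\kappa+N$ and $DN$ both give order $\kappa$. Theorem 3.2 gives $\kappa^{1/2+o(1)}$.

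## 5 Conclusions

For spectra specified to constant relative precision, the costs of optimization and of noise add, up to a factor $\kappa^{o(1)}$. This is a result about oracle complexity. The constants are large, the internal arithmetic is exact, and the algorithm stores up to $\omega D$ vectors. We leave open whether $\omega$ can be made polylogarithmic, and whether the term $D$ in Theorem 3.4 holds against randomized methods for every profile.

## A Proof of Theorem 3.1

We use three classical facts.

**(F1) Lidskii and rank interlacing.** Let $A,A'$ be symmetric matrices of the same size. If $f$ has Lipschitz constant $\mathrm{Lip}(f)$ and total variation $\mathrm{TV}(f)$ on an interval containing both spectra, then

$$|\operatorname{tr}f(A)-\operatorname{tr}f(A')|\le\min\{\mathrm{Lip}(f)\|A-A'\|_*,\ \mathrm{TV}(f)\operatorname{rank}(A-A')\}.$$

**(F2) Bernstein–Walsh.** Let $P,\Theta$ be polynomials of degrees $n$ and $k\ge1$, with $|P|\le1$ on $\Theta^{-1}([-1,1])$. Then $|P(v)|\le\exp\big(\frac nk g(\Theta(v))\big)$ for complex $v$, where $g$ is the Green function of $[-1,1]$. We have $g(w)\le\log(2|w|+1)$, and $g(w)\le3\sqrt h$ at distance $h\le1$ from $[-1,1]$.

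**(F3) Chebyshev.** With condition number $\rho$, the relative CG residual after $k$ steps is at most $2\sqrt\rho\,e^{-2k/\sqrt\rho}$. A polynomial with $q(0)=1$ and $|q|\le3/4$ on $[1,\rho]$ has degree at least $c\sqrt\rho$.

Throughout, $0<a\le\delta/C_0$ and $\ell=\log(1/a)$. The constant $C_0$ is large enough for the inequalities below that require small $a$.

### A.1 Refinement and deflation

**Lemma A.1 (Refinement).** *Let $A=S+\lambda I$ with $\|A^{-1}\|\le1/s$. Suppose $\|A\,\mathrm{Solve}(v)-v\|\le\frac34\|v\|$ for all $v$. Put $x_0=0$ and $x_{k+1}=x_k+\mathrm{Solve}(b-w_k-\lambda x_k)$, where $w_k$ is an $\eta$-product of $x_k$ and $\eta\le s/16$. Then*

$$\|Ax_k-b\|\le(7/8)^k\|b\|+16\eta\|A^{-1}b\|.$$

*Proof.* Let $e_k=\|Ax_k-b\|$. Then $e_{k+1}\le\frac34e_k+2\eta\|x_k\|$ and $\|x_k\|\le\|A^{-1}b\|+e_k/s$. Hence $e_{k+1}\le\frac78e_k+2\eta\|A^{-1}b\|$. ∎

**Lemma A.2 (Deflated CG).** *Let $aI\preceq X\preceq I$, and suppose that products $Xv$ are available with error at most $a^{12}\|v\|$. There is a procedure that receives $b_1,\dots,b_M$ one at a time and returns $w_s$ with $\|Xw_s-b_s\|\le\frac14\|b_s\|$. It uses at most $C(M+\sum_sn_s)$ products. Here $n_s$ is the size of a possibly empty symmetric matrix $H_s$, and the following hold.*

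*(a) $n_s\le C\ell/\sqrt a$, and $\operatorname{spec}H_s\subset[a/2,2]$.*

*(b) If $n_s\ge1$, then $Q_s(v)=\det(I-vH_s^{-1})$ satisfies $|Q_s(v)|\ge a^3\operatorname{dist}(v,\operatorname{spec}H_s)$ for all $v\in\mathbb C$.*

*(c) For every Lipschitz $f\ge0$ on $[a/2,2]$,*

$$\sum_s\operatorname{tr}f(H_s)\le\operatorname{tr}f(X)+2M\,\mathrm{TV}(f)+Ca^8\,\mathrm{Lip}(f)\sum_sn_s .$$

*Proof.* Write $\epsilon=a^{12}$. We keep an orthonormal basis $V$, initially empty, and use the same letter for its span. We also keep an estimate $\hat A$ of $A_V=V^\top XV$. When a vector is appended to $V$, one product supplies the new row and column of $\hat A$. This increases $\|\hat A-A_V\|_F^2$ by at most $2\epsilon^2$.

*Step 1: solving $A_Vy=v$.* Repeat the following.

- Project $\hat A$, in Frobenius norm, onto the symmetric matrices with spectrum in $[a,1]$.
- Set $y=\hat A^{-1}v$, and use one product to get $v'$ with $\|v'-A_Vy\|\le\epsilon\|y\|$.
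- Accept $y$ if $\|v'-v\|\le3\epsilon\|y\|$. Otherwise add $(v'-v)y^\top/\|y\|^2$ to $\hat A$.

Projection does not increase the Frobenius error. On rejection, $\|(\hat A-A_V)y\|$ falls from above $2\epsilon\|y\|$ to at most $\epsilon\|y\|$, and $\hat A$ is unchanged on $y^\perp$. So the squared error drops by at least $3\epsilon^2$. The total number of rejections, over all calls, is therefore at most the final $\dim V$.

An accepted $y$ has $\|y-A_V^{-1}v\|\le4\epsilon a^{-2}\|v\|$. We can thus apply $\Gamma_V=VA_V^{-1}V^\top$ and $X_V=X-X\Gamma_VX$ with error $Ca^{10}$ per unit input. Each application takes $O(1)$ products apart from rejections. We regard $X_V$ as an operator on $V^\perp$. It is a Schur complement, so its inverse is the compression of $X^{-1}$ to $V^\perp$, and its spectrum lies in $[a,1]$.

*Step 2: one right-hand side $b$.* Compute $b'=b-X\Gamma_Vb\in V^\perp$, projecting all computed vectors onto $V^\perp$. The computed $b'$ has norm at most $3\|b\|/a$. If it vanishes, take $w=0$ and $H_s$ empty below.

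Otherwise run Lanczos for $X_V$ from $q_1=b'/\|b'\|$, with full reorthogonalization. Let $\alpha_i$ and $\beta_i$ be the coordinates of the $i$th computed product along $q_i$ and $q_{i+1}$. They define tridiagonal matrices $H^{(k)}$.

Complete the $q_i$ to an orthonormal basis of $V^\perp$. The entries of column $i$ of $X_V$ on and below the diagonal differ from $(\alpha_i,\beta_i,0,\dots)$ by a vector of norm at most $Ca^{10}$. Correct these entries and their mirror images for $i\le k$. The first $k$ steps then become *exact* Lanczos steps for a symmetric matrix

$$\tilde X=X_V+\Delta,\qquad\|\Delta\|_*\le Cka^{10}.$$

For $k\le1/a$, the spectrum of $\tilde X$ lies in $[a/2,2]$.

Stop at the first $k$ for which the relative CG residual $\beta_k|e_k^\top (H^{(k)})^{-1}e_1|$ is at most $a^2$. By (F3), $k\le C\ell/\sqrt a\le1/a$. Let $w$ be the CG iterate, so $\|w\|\le Ca^{-2}\|b\|$. Return the computed value of $w_s=w+\Gamma_V(b-Xw)$. In exact terms $Xw_s-b=X_Vw-b'$. Including all errors, the residual is at most $(3a+Ca^7)\|b\|\le\frac14\|b\|$.

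Set $n=n_s=k-1$ and $H=H_s=H^{(n)}$. Append $q_1,\dots,q_n$ to $V$, obtaining $V^+$. This proves (a) and the product count.

*Step 3: property (b).* Cramer's rule gives

$$Q_s(v)=\frac{e_n^\top H^{-1}e_1}{e_n^\top(H-v)^{-1}e_1}.$$

The run did not stop at step $n$, and $\beta_n\le2$, so the numerator exceeds $a^2/2$ in modulus. The denominator is at most $1/\operatorname{dist}(v,\operatorname{spec}H)$ in modulus.

*Step 4: property (c).* Let $n\ge1$, and let $Z$ be the Schur complement of the block $H$ in $\tilde X$. The off-diagonal block of $\tilde X$ is $\beta_nq_{n+1}q_n^\top$. Hence $\tilde X-(H\oplus Z)$ has range in $\operatorname{span}(q_n,q_{n+1})$, and so has rank at most two.

Next, $Z^{-1}$ and $X_{V^+}^{-1}$ are compressions of $\tilde X^{-1}$ and $X_V^{-1}$ to the same subspace. Therefore $\|Z-X_{V^+}\|_*\le4a^{-2}\|\Delta\|_*\le Ca^8n$. By (F1),

$$\operatorname{tr}f(H)+\operatorname{tr}f(X_{V^+})\le\operatorname{tr}f(X_V)+2\,\mathrm{TV}(f)+Ca^8n\,\mathrm{Lip}(f).$$

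Sum over $s$ and use $f\ge0$. ∎

### A.2 One polynomial that controls all levels

This subsection is used only in the analysis. Shrink each $I_k$ to an interval of ratio exactly $1+\delta$ that contains the true singular value $s_k$. This does not increase $D$. Square the shrunken interval to obtain $\hat I_k\ni t_k:=s_k^2$, whose ratio is at most $4$. Put $\gamma_j=\lambda_j^2$.

**Lemma A.3.** *There are a set $\mathcal C\subset\{1,\dots,d\}$ with $|\mathcal C|\le CD\log\kappa$ and points $\rho_k\in\hat I_k$ for $k\in\mathcal C$ with the following property. With $\rho_0=\gamma_0$, the polynomial*

$$p(t)=\prod_{k\in\mathcal C\cup\{0\}}(1-t/\rho_k)$$

*satisfies $|p|\le1$ on $\hat I_i$ for every index $i\notin\mathcal C$.*

*Proof.* Let $m=\lceil C\log\kappa\rceil$ and $n=mD+1$. If $n\ge d$, take $\mathcal C=\{1,\dots,d\}$. Otherwise choose $n$ distinct indices, and one point in each of their intervals, to maximize the absolute Vandermonde determinant of the points.

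Let $\ell_k$ be the Lagrange polynomials of these points. Any node may be exchanged for a point of an unused interval, so $|\ell_k|\le1$ on the unused intervals.

By Definition 2.3, some $q$ of degree at most $D$ has $q(0)=1$ and $|q(\rho_k)|\le1/2$ at the nodes. Interpolating $q^m$ gives $1=\sum_kq(\rho_k)^m\ell_k(0)$. So $|\ell_k(0)|\ge2^m/n$ for some $k$. Now

$$p(t)=(1-t/\rho_0)(1-t/\rho_k)\,\ell_k(t)/\ell_k(0).$$

On the unused intervals this is at most $64\kappa^4n2^{-m}$ in modulus. That bound is at most $1$, since $n\le C\kappa m$. ∎

Define the smoothed root count

$$\phi(\tau)=\sum_{k\in\mathcal C\cup\{0\}}\min\{1,\tau/\rho_k\}.$$

It is nondecreasing and concave, with $\phi(0)=0$, and it bounds the number of roots up to $\tau$. For $\tau\ge\gamma_0$ we have $1\le\phi(\tau)\le CD\log\kappa$.

Fix a level $j<J$, and write $\gamma=\gamma_j$, $\gamma'=\gamma_{j+1}$ and $a=\gamma/\gamma'$. Since $S$ is skew,

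$$X=(S^\top S+\gamma)(S^\top S+\gamma')^{-1}.$$

Its eigenvalues are $u(t_k)$, each twice, where $u(t)=(t+\gamma)/(t+\gamma')$. Put $h=a^6$, $\psi(u)=\phi(\gamma'u)$, and

$$G=u\Big([0,\gamma]\cup[\gamma'/16,\infty]\cup\bigcup_{k\notin\mathcal C}\hat I_k\Big)\subset[a,1].$$

Concavity gives $\psi(u)\ge\phi(\gamma)\ge a\phi(\gamma')$ for $u\ge a$.

**Lemma A.4.**

*(i) $G$ has at most $C\ell/\delta$ components, each of length at least $a^2$.*

*(ii) For every $u>0$, at most $10\psi(u)$ eigenvalues of $X$ lie in $[0,u]\setminus G$.*

*(iii) There is a polynomial $P$ with $P(0)=1$ and $\deg P\le C\ell^2\phi(\gamma')$ such that $|P(v)|\le e^{-\psi(u)/32}$ whenever $u\in G$, $v\in\mathbb C$ and $|v-u|\le2h$.*

*Proof.* (i) In the variable $t$, each component other than the two end ones contains an interval of ratio $1+\delta$ inside $[\gamma,\gamma'/16]$. On $[0,\gamma'/16]$ we have $u'(t)\ge1/(2\gamma')$. The bottom component contains $u([0,\gamma])$, and the top one contains $[1/2,1]$. Both claims follow.

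(ii) If $u(t_k)\notin G$, then $k\in\mathcal C$ and $t_k<\gamma'/16$. Hence $\rho_k\le4t_k\le5\gamma'u(t_k)$. The required count is therefore at most $2\phi(5\gamma'u)\le10\psi(u)$.

(iii) Let $\tau$ range over the numbers $\gamma,2\gamma,4\gamma,\dots$ that do not exceed $\gamma'$. Put $y_k=\max\{\rho_k,\tau\}$ and

$$p_\tau(t)=\prod_k\Big(1-\frac{t+\gamma}{y_k+\gamma}\Big).$$

Comparing factor by factor, and using $\sum_k\tau/y_k=\phi(\tau)$, we get

$$|p_\tau(t)|\le e^{-(t+\gamma)\phi(\tau)/(2\tau)}\quad(0\le t\le\tau),\qquad|p_\tau(t)|\le|p(t)|\quad(t\ge\tau). \tag{4}$$

With $m=\lceil C\ell\phi(\gamma')\rceil$, define

$$P_\tau(u)=(1-u)^m\prod_{\rho_k\le\gamma'}\big(1-u/u(y_k)\big),\qquad P=\prod_\tau P_\tau .$$

Each $P_\tau$ has at most $\phi(\gamma')$ factors besides $(1-u)^m$, which gives the degree bound. We first show that $|P(u)|\le e^{-\psi(u)/8}$ for $u=u(t)\in G$.

If $t\ge\gamma'/16$, then $u\in[1/17,1]$. So $|P_\tau(u)|\le(16/17)^ma^{-\phi(\gamma')}\le e^{-\phi(\gamma')}\le e^{-\psi(u)}$.

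If $t<\gamma'/16$, use the identity

$$1-\frac{u(t)}{u(y)}=(1-u(t))\Big(1-\frac{t+\gamma}{y+\gamma}\Big).$$

The factors of $p_\tau(t)$ with $\rho_k>\gamma'$ each lie in $[1/2,1]$. Their product is at least

$$e^{-2(t+\gamma)\phi(\gamma')/\gamma'}\ge e^{-3u\phi(\gamma')}\ge(1-u)^m.$$

Thus $|P_\tau(u)|\le|p_\tau(t)|$. By (4) and Lemma A.3, this is at most $1$ for every $\tau$.

The least $\tau\ge t$ satisfies $(t+\gamma)/2\le\tau\le2(t+\gamma)$. For this $\tau$, the exponent in (4) has magnitude at least $\phi(t+\gamma)/8\ge\psi(u)/8$. This proves the bound on $G$.

Finally, each $u\in G$ lies in an interval of length $a^2$ inside $G$. On that interval $\psi\ge\psi(u)/2$, so $|P|\le e^{-\psi(u)/16}$ there. By (F2), moving a distance $2h$ from the interval costs a factor of at most

$$e^{6a^2\deg P}\le e^{C\ell^2a\psi(u)}\le e^{\psi(u)/32}.\qquad∎$$

### A.3 Counting the iterations

On $[a/2,2]$, define the test function

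$$f(\theta)=\frac{\min\{1,\operatorname{dist}(\theta,G)/h\}}{\psi(\theta)}.$$

The next lemma shows that a long CG run must produce many Ritz values away from $G$. Lemma A.2(c) limits how many such values all the runs can produce together.

**Lemma A.5.** *If $H$ has size $n$ and satisfies (a) and (b) of Lemma A.2, then*

$$n\le C\ell^3\phi(\gamma')\big(\operatorname{tr}f(H)+1/\phi(\gamma)\big).$$

*Proof.* Write $\Phi=\operatorname{tr}f(H)$. Call an eigenvalue of $H$ *near* if it is within $h$ of $G$, and *far* otherwise. Since $f=1/\psi$ at far eigenvalues, at most $\psi(u)\Phi$ of them lie in $[0,u]$. In total there are at most $2\phi(\gamma')\Phi$ far eigenvalues.

Suppose there is a near eigenvalue, and let $Q_{\rm near}(v)=\prod_{\theta\text{ near}}(1-v/\theta)$. Let $\Omega\subset\mathbb C$ be the complement of the closed discs of radius $h$ around the near eigenvalues. Then $0\in\Omega$. Fix $v\in\partial\Omega$, and choose $u\in G$ with $|v-u|\le2h$.

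Property (b) implies

$$|Q_{\rm near}(v)|\ge a^3h\prod_{\theta\text{ far}}\max\{1,|1-v/\theta|\}^{-1}.$$

Indeed, if the eigenvalue closest to $v$ is near, its distance from $v$ is at least $h$. If it is a far eigenvalue $\theta$, its own factor $|\theta-v|/\theta$ cancels the distance in (b), and $\theta\ge h$. The case $v=\theta$ follows by continuity.

We have $|1-v/\theta|\le1$ for $\theta\ge u$, and $|1-v/\theta|\le a^{-2}$ for $\theta<u$. Consequently

$$\log|Q_{\rm near}(v)|\ge-9\ell-2\ell\Phi\psi(u).$$

Set $\Lambda=32\ell\,(2\Phi+10/\phi(\gamma))$. The function $\Lambda\log|P|-\log|Q_{\rm near}|$ is subharmonic in $\Omega$ and vanishes at $0$. By Lemma A.4(iii) and $\psi(u)\ge\phi(\gamma)$, it is at most $-\ell$ on $\partial\Omega$.

If $\deg Q_{\rm near}>\Lambda\deg P$, this function tends to $-\infty$ at infinity, contradicting the maximum principle. So there are at most $\Lambda\deg P$ near eigenvalues. Adding the far ones proves the lemma. ∎

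**Lemma A.6.** *Over $M$ calls at this level,*

$$\sum_sn_s\le C\delta^{-1}\ell^4\phi(\gamma')\big(1+M/\phi(\gamma)\big).$$

*Proof.* List the eigenvalues of $X$ outside $G$ in increasing order. By Lemma A.4(ii), there are at most $10\phi(\gamma')\le10\phi(\gamma)/a$ of them. At the $i$th one, $f\le\min\{10/i,1/\phi(\gamma)\}$. Hence $\operatorname{tr}f(X)\le C\ell$.

On $[a/2,2]$ we have $1/\psi\le2/\phi(\gamma)$ and $\psi'(\theta)\le\psi(\theta)/\theta$. Together with Lemma A.4(i), this gives

$$\mathrm{TV}(f)\le\frac{C\ell}{\delta\phi(\gamma)},\qquad\mathrm{Lip}(f)\le\frac{C}{h\phi(\gamma)}.$$

Sum Lemma A.5 over the calls and apply Lemma A.2(c). Using $\phi(\gamma')\le\phi(\gamma)/a$ in the last term,

$$\sum_sn_s\le C\ell^3\phi(\gamma')\Big(\ell+\frac{M\ell}{\delta\phi(\gamma)}\Big)+C\ell^3a\sum_sn_s .$$

The last coefficient is at most $1/2$, so that term can be absorbed on the left. ∎

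### A.4 Completing the proof

*Correctness.* We show by downward induction that $\mathrm{Solve}_j$ has relative residual at most $1/2$. At level $J$ this holds because $\lambda_J\ge2L$.

At level $j<J$ we have $a=r_j^{-2}$ and $\eta_j=a^{12}\lambda_{j+1}/96$. Lemma A.1 therefore solves systems in $S+\lambda_{j+1}$ to relative residual $a^{12}/3$ in $O(\ell)$ steps. Now

$$U=I-(\lambda_{j+1}-\lambda_j)(S+\lambda_{j+1})^{-1},\qquad\|U\|\le1,\qquad U^\top=\Pi U\Pi,$$

where $\Pi=\operatorname{diag}(I,-I)$. So we can apply $U$ and $U^\top$ with error $a^{12}/3$, and $X$ with error $a^{12}$.

Lemma A.2 returns $w$ with $\|Xw-b\|\le\frac14\|b\|$, and hence $\|w\|\le2\|b\|/a$. Since $S+\lambda_j=U(S+\lambda_{j+1})$, the output of step 4 has residual at most $(\frac14+Ca^{11})\|b\|\le\frac12\|b\|$.

At level $0$ the output has $\|x\|\le\frac32\|b\|/\mu$. Therefore $\|Sx-b\|\le\frac12\|b\|+\lambda_0\|x\|\le\frac34\|b\|$.

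*Number of products.* Let $M_j$ be the total number of calls to level $j$, so $M_0=1$. Level $j$ makes exactly $M_{j+1}$ products with $S$, and

$$M_{j+1}\le C\ell_j\Big(M_j+\sum_sn_s\Big),\qquad\ell_j=2\log r_j. \tag{5}$$

Put $W_j=1+M_j/\phi(\gamma_j)$. Then $W_0\le2$, and (5) with Lemma A.6 gives

$$W_{j+1}\le C\delta^{-1}\ell_j^5\,W_j .$$

The definition of the shifts gives $\lambda_j/\lambda_0=(r_j/r_0)^{100}$, so $\ell_j\le C\log(\kappa/\delta)$ for $j<J$. Since $J\le C\log\log\kappa$, all $W_j$ are at most $\omega$. Thus $\sum_jM_{j+1}\le\sum_jW_{j+1}\phi(\gamma_{j+1})\le\omega D$.

*Precision.* Inserting Lemma A.2(a) in (5) gives $M_{j+1}\le Cr_j\ell_j^2M_j\le r_j^{3/2}M_j$. Hence $M_{j+1}\le(\lambda_{j+1}/\lambda_0)^{3/2}$, and

$$\mu^2\sum_j\frac{M_{j+1}}{\eta_j^2}\le C\sum_jr_j^{48}\Big(\frac{\lambda_0}{\lambda_{j+1}}\Big)^{1/2}\le Cr_0^{50}\sum_jr_j^{-2}\le C\delta^{-50}.\qquad∎$$

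## B Proofs of Theorem 3.2 and Corollary 3.3

Set $\nu=\alpha^2/400$.

**Products from samples.** We use the median-of-means rule of Nemirovsky and Yudin [1983]. Average $S_\xi v$ over each of $\lceil C\log(1/p_0)\rceil$ fresh groups of $\lceil1+36\sigma_B^2/\eta^2\rceil$ samples. By Markov's inequality, each average is within $\eta\|v\|/3$ of $Sv$ with probability at least $3/4$.

Return an average that is within $2\eta\|v\|/3$ of more than half of the averages, or return $0$ if there is none. By Hoeffding's inequality, the result is an $\eta$-product with conditional probability at least $1-p_0$.

**The routine $\mathcal N$.** Apply Lemma A.1 with $\lambda=0$ and $\eta=\nu\mu/32$, for $\lceil C\log(\kappa/\nu)\rceil$ steps. Use a fresh copy of $\mathrm{Solve}_0$ in each step. If all products are accurate, the result $x$ satisfies $\|x-S^{-1}b\|\le\nu\|S^{-1}b\|$, and Theorem 3.1 gives

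$$\#\text{products}\le\omega D\log(1/\nu),\qquad\sum\eta^{-2}\le\omega\nu^{-2}\mu^{-2}\log(1/\nu). \tag{6}$$

Let $\bar M$ be the first bound with $D$ replaced by its upper bound $C\kappa$. Take $p_0=\nu^2/(9\kappa^2\bar M)$. The routine stops and returns $0$ in any of these cases:

- it would exceed $\bar M$ products, or the second bound in (6);
- an operation is undefined;
- its result has norm above $2\|b\|/\mu$.

None of these occurs when the products are accurate. So the failure probability is at most $\nu^2/(9\kappa^2)$. On failure, the error is at most $3\|b\|/\mu\le3\kappa\|S^{-1}b\|$. Hence

$$\mathbb E\|\mathcal N(b)-S^{-1}b\|^2\le2\nu^2\|S^{-1}b\|^2. \tag{7}$$

The number of samples is at most $C(\#\text{products}+\sigma_B^2\sum\eta^{-2})\log(1/p_0)$. Failures add at most $\bar M\nu^2/\kappa^2\le\omega$ to the expected number of products. The expected cost of $\mathcal N$ is therefore at most $\omega\nu^{-3}(D+N)$. If $D$ is known, use it in defining $\bar M$, and this cost bound holds surely.

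**The outer loop.** Let $\bar F_k$ average

$$m_k=\big\lceil N/\nu^2+(1-\nu)\nu^{T-k}K\big\rceil$$

fresh samples. Then $\sum_km_k\le K+T(1+N/\nu^2)$, which completes the sample count.

Write $S^{-1}\bar F_k=z_{k-1}-z^*+\zeta_k$ and $e_k=\|z_k-z^*\|_{L^2}$. Given the past, $\zeta_k$ is an average of centered i.i.d. vectors. Assumption 2.1 and Minkowski's inequality give

$$\|\zeta_k\|_{L^2}\le\frac{\sigma_*+\sqrt N\,e_{k-1}}{\sqrt{m_k}}\le\frac{\sigma_*}{\sqrt{m_k}}+\nu e_{k-1}.$$

By (3) and (7),

$$e_k\le\|\zeta_k\|_{L^2}+2\nu\big(e_{k-1}+\|\zeta_k\|_{L^2}\big)\le4\nu e_{k-1}+(1+2\nu)\frac{\sigma_*}{\sqrt{m_k}}.$$

Unrolling this recursion,

$$e_T\le(4\nu)^Te_0+\frac{1+2\nu}{\sqrt{1-\nu}\,(1-4\sqrt\nu)}\cdot\frac{\sigma_*}{\sqrt K}\le2^{-T}e_0+(1+\alpha)\frac{\sigma_*}{\sqrt K}.\qquad∎$$

**Proof of Corollary 3.3.** In Algorithm 1 take $X=U$, and return the computed $(S+\lambda_{j+1})^{-1}w$. Take $\gamma_j=\lambda_j$, $a=1/r_j$ and $\eta_j=a^{12}\lambda_{j+1}/96$. In §A.2, do not square the intervals.

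The eigenvalues of $X$ are now $u(s_k)$, and the intervals have ratio between $1+\delta$ and $4$. Lemmas A.1–A.6 therefore apply with the same proofs. The tolerances are no smaller than before, and $M_{j+1}\le r_j^{3/2}M_j$ still holds. So §A.4 and the argument above go through. ∎

## C Proofs of the Lower Bounds

**Lemma C.1** (after Nemirovsky [1992]). *Let $s_1,\dots,s_d>0$. Suppose that no polynomial of degree at most $2K+2$ has $q(0)=1$ and $\max_k|q(s_k^2)|\le1/2$. Then every deterministic method with $K$ evaluations has error greater than $R/2$ on some noiseless game with these singular values and $\|z^*\|=R$.*

*Proof.* By the minimax theorem, some probability vector $w$ satisfies $\sum_kw_kq(s_k^2)^2>1/4$ for all $q$ of degree at most $2K+2$ with $q(0)=1$. Put

$$B_0=\operatorname{diag}(s_k),\qquad y_0=R(\sqrt{w_k})_k,\qquad b=B_0y_0,$$

$$\mathcal U_m=\operatorname{span}\{B_0^{2i}b:0\le i<m\},\qquad\mathcal W_m=B_0\mathcal U_m.$$

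These spaces have dimension $m$ for $m\le2K+3$. Otherwise one of the polynomials $q$ would vanish at $s_k^2$ for every $k$ with $w_k>0$.

Consider the game $x^\top O_1(B_0O_2^\top y-b)$ with $O_1,O_2$ orthogonal. Its equilibrium is $(0,O_2y_0)$. We define $O_1$ on $\mathcal U_m$ and $O_2$ on $\mathcal W_m$ progressively, starting with $m=1$.

Given a query $(x,y)$, extend both maps to index $m+1$ so that their images contain $x$ and $y$ respectively. Then extend them arbitrarily to index $m+2$. Since $B_0\mathcal W_{m+1}\subset\mathcal U_{m+2}$, this determines the answer.

After $K$ queries, one more extension places the output $\hat y$ in $O_2\mathcal W_{2K+2}$. Its error is $\|q(B_0^2)y_0\|$ for one of the polynomials $q$ above, and this exceeds $R/2$. ∎

**Proof of Theorem 3.4.** We prove three bounds and average them.

*The term $D$.* Lemma C.1 gives $K\ge D/2-1$. At least one evaluation is needed, so $K\ge D/4$.

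*Matrix noise.* Let $N>0$, and take $B$ diagonal in the profile with $B_{11}=\mu$. Obtain $B_\xi$ by multiplying this entry by $\chi/p$, where $\chi$ is Bernoulli with mean $p=1/(1+N)$. The variance is $\sigma_B^2$.

Let $F_\xi(z)=S_\xi(z-z^*)$ with $z^*=(0,\pm Re_1)$. With probability $(1-p)^K\ge e^{-K/N}$, the first $K$ samples all have $\chi=0$ and do not depend on the sign. Hence $\varepsilon^2\ge R^2e^{-K/N}$, that is, $K\ge2N\log(R/\varepsilon)$.

*Intercept noise.* Let $F_\xi(z)=S(z-z^*-\sigma_*\zeta e)$. Here $\zeta$ is standard normal, $e$ is a unit vector and $z^*=\pm2\varepsilon e$. The two laws of $K$ samples have Kullback–Leibler divergence $8K\varepsilon^2/\sigma_*^2$. Le Cam's two-point bound forces their total variation distance to be at least $1/2$. Pinsker's inequality then gives $K\ge\sigma_*^2/(16\varepsilon^2)$. ∎

**Proof of Theorem 3.5.** Let $L=k^2$, and let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. Let $c_1,\dots,c_{k/2}$ be the positive zeros of $\mathsf T_k(s/L)$. They all exceed $k$. Put $E=[1,k]\cup\{c_1,\dots,c_{k/2}\}$.

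The product $\prod_i(1-s^2/c_i^2)$ lies in $[0,1]$ on $[1,k]$. Multiplying it by a Chebyshev residual polynomial for that interval shows $D\le Ck$.

Let $E'$ be the union of $[1,k]$ with the intervals of radius $\eta=1/(2k)$ around the $c_i$. Suppose that $P(s)=q(s^2)$ has degree $n$, with $P(0)=1$ and $|P|\le1/2$ on $E'$. We claim that $n\ge ck^2/\log k$.

Put $\Theta(s)=4k^2\,\mathsf T_k(s/L)$. Writing $s=L\cos\theta$ shows that $\Theta^{-1}([-1,1])\subset E'\cup(-E')$. On the complex disc $|s|\le k$ we have $|\Theta|\le Ck^2$. So (F2) gives $|P|\le e^A$ on this disc, where $A=C(n/k)\log k$.

By Cauchy's estimates, truncating $P$ at degree $O(A+1)$ changes it by at most $1/4$ on $|s|\le k/2$. The truncation is even, equals $1$ at $0$, and is bounded by $3/4$ on $[1,k/2]$. By (F3), $A+1\ge ck$, which proves the claim.

Now let $K<c'k^2/\log k$, with $c'$ a small absolute constant. By the claim and compactness, some finite subset of $E'$ satisfies the hypothesis of Lemma C.1. That lemma gives a noiseless game, with matrix $B'$ and equilibrium $z^*$, on which the method errs by more than $R/2$.

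Round each singular value of $B'$ to the nearest point of $E$, keeping the singular vectors. This gives $B$ with $\|B-B'\|\le\eta$. With $\chi$ Bernoulli of mean $p=1/(2k^2)$, set

$$B_\xi=B'+\frac\chi p(B-B'),\qquad F_\xi(z)=S_\xi(z-z^*).$$

This game has mean matrix $B$, matrix variance at most $\eta^2/p\le1$, and $\sigma_*=0$. With probability at least $1-Kp\ge1/2$, the method sees only the noiseless game with matrix $B'$. Its mean square error therefore exceeds $R^2/8$, which is more than $(R/4)^2$. ∎
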